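# Translating ω-Regular Objectives to Average Rewards under Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Every ω-regular objective can be replaced by a finite limit-average reward machine that preserves optimal policies and does not depend on the transition probabilities. The known construction lets both the machine and the agent see everything. We ask how much each of them needs to see, and find that the answer follows the Manna–Pnueli hierarchy. If the machine cannot remember actions, exactly the *persistence* objectives can be translated. If the agent observes the state only partially, near-optimal policies can be preserved for exactly the *recurrence* objectives. If the machine confuses states, or two agents have private observations, only the *obligation* objectives remain. For a single partially informed agent, we nevertheless give every ω-regular objective a machine of singly exponential size whose optimal average reward equals the optimal satisfaction probability of finite-memory policies.

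## 1 Introduction

In reinforcement learning (RL), tasks are usually specified by rewards. Linear temporal logic (LTL) and ω-regular languages are easier to write and to understand, but most learning algorithms cannot use them directly. It is therefore desirable to translate a logical objective into a reward without knowing the transition probabilities.

Alur et al. [1] showed that discounted rewards admit no optimality-preserving translation. Le, Wagner, Witzman, Rabinovich and Ong [12] proved that limit-average rewards do. Their reward machine records the transitions observed so far, finds an accepting end component among them, and pays the agent for playing one prescribed action in each of its states.

This construction uses information in three ways. The machine identifies states, it remembers which action caused which transition, and the agent knows where it is. Any of these may fail. For example, a simulator may compute rewards from its full state while the policy being trained has only a camera. We determine which objectives survive each loss of information.

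### Contributions

1. We characterise the translatable objectives in four information settings (Theorem 2). The negative results allow arbitrary real rewards and any finite amount of memory.
2. Our main construction (Theorem 11) extends the translation to partially observable MDPs (POMDPs). It preserves the finite-memory value of every ω-regular objective exactly. For recurrence objectives, every ε-optimal policy remains ε-optimal. For all other objectives, near-optimal policies are recovered by a simple hand-over step (Theorem 16).
3. The reward machines of [1] update their memory from states alone. With that definition, Open Problem 1 of [1] has a *negative* answer (Proposition 6). The positive answer in [12] thus depends essentially on its more general machines.

**Outline.** Section 2 fixes the setting and states the classification. Section 3 proves the negative results. Section 4 treats the easy positive cases, and Section 5 gives the main construction. Section 6 concerns discounted approximations, and Section 7 discusses related work.

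## 2 Background

An *interface* consists of finite sets $S$ and $A$ of states and actions, an initial state $s_0$, a label function $\lambda:S\times A\times S\to 2^{\mathcal{AP}}$, and an observation function $\mathrm{obs}:S\to O$. Adding a transition function $P$ gives a POMDP. The agent is *fully informed* if $\mathrm{obs}$ is injective, and *blind* if it is constant.

A *policy* maps histories in $(A\times O)^*$ to distributions over actions. In particular, it does not read rewards. It is *finite-memory* if a finite-state controller implements it, possibly with random actions and updates. In a *team* interface, $A=A_1\times A_2$, and each of two agents has its own observations and coins and sees only its own actions.

A *reward machine* $\mathcal R=(U,u_0,\delta_u,\delta_r)$ has a finite state set $U$. On the transition $e_t=(s_t,a_t,s_{t+1})$ it pays $r_t=\delta_r(u_t,e_t)\in\mathbb R$ and moves to $u_{t+1}=\delta_u(u_t,e_t)$. We consider two restrictions.

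- $\mathcal R$ is *action-blind* if $\delta_u$ depends on the action only through the label. The reward $\delta_r$ may still depend on the action.
- $\mathcal R$ *uses the sensor* $\sigma$, a function on $S$, if $\delta_u$ and $\delta_r$ depend on $(s,a,s')$ only through $\sigma(s)$, $a$, $\sigma(s')$ and the label.

For an ω-regular language $L$, put
$$\mathcal J_{\mathcal R}(\pi)=\liminf_{T\to\infty}\mathbb E_\pi\Big[\frac1T\sum_{t<T}r_t\Big],\qquad \mathcal J_L(\pi)=\mathbb P_\pi[\text{the label sequence is in }L].$$
Let $\mathrm{val}$ be the supremum of $\mathcal J_L$ over finite-memory policies. For a fully informed agent, this is also the supremum over all policies.

**ω-Regular objectives.** We present $L$ by a deterministic Rabin automaton (DRA) with states $Q$ and pairs $(G_i,B_i)$, $i\in[m]$. A set of states is *accepting* if it meets $G_i$ and avoids $B_i$ for some $i$. A *loop* is the set of states on a reachable non-empty closed walk.

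Following [13], $L$ is a *recurrence* objective if a deterministic Büchi automaton recognises it. It is a *persistence* objective if its complement is a recurrence objective, and an *obligation* objective if it is both. We use two published results.

**Fact A** (Landweber [11]). $L$ is a recurrence objective iff every loop containing an accepting loop is accepting. Dually, $L$ is a persistence objective iff every loop containing a rejecting loop is rejecting.

**Fact B** ([6], building on [17]). In a finite POMDP with rewards, the optimal expected $T$-step average converges as $T\to\infty$. Deterministic finite-memory policies achieve limit-average rewards arbitrarily close to this limit.

**Optimality-preserving translations.** Optimal policies need not exist in POMDPs, so we require near-optimal policies to be preserved.

**Definition 1.** $\mathcal R$ is *robust* for $L$ on an interface if, for every $P$ and $\varepsilon>0$, there is $\delta>0$ such that every policy $\pi$ with $\mathcal J_{\mathcal R}(\pi)\ge\sup\mathcal J_{\mathcal R}-\delta$ satisfies $\mathcal J_L(\pi)\ge\mathrm{val}-\varepsilon$.

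The machine of [12] is robust for fully informed agents. For such agents, robustness implies optimality preservation in the sense of [1, 12]: maximisers of $\mathcal J_{\mathcal R}$ maximise $\mathcal J_L$. For a single agent, no benchmark above $\mathrm{val}$ can be met. Indeed, Fact B applied to the product with $\mathcal R$ gives δ-optimal finite-memory policies.

**Theorem 2.** *In each setting below, robust machines for $L$ exist on all interfaces iff $L$ belongs to the stated class. When they exist, they can be computed.*

| | Agents | Machine | Class |
|---|---|---|---|
| (a) | one, fully informed | action-blind | persistence |
| (b) | one, partially informed | unrestricted | recurrence |
| (c) | one, fully informed | uses an arbitrary prescribed sensor | obligation |
| (d) | a team of two | unrestricted | obligation |

*Parts (a) and (c) also hold for optimality preservation in the sense of [1, 12].*

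## 3 Negative Results

Call a transition *marked* if its label contains $p$. It suffices to study $\mathsf{Inf}=\Box\Diamond p$ and $\mathsf{Fin}=\Diamond\Box\neg p$.

**Lemma 3.** *In each setting of Theorem 2, suppose suitable machines for $L$ exist on all interfaces. If $L$ is not a persistence objective, they also exist for $\mathsf{Inf}$. If $L$ is not a recurrence objective, they also exist for $\mathsf{Fin}$.*

The proofs of Lemmas 3–5 are in Appendix A. Throughout this section, $\mathcal R$ is a supposedly robust machine and $\rho$ bounds the absolute values of its rewards.

### 3.1 Paying for idleness

Our interfaces have actions $0$ and $1$ for each agent, and absorbing states $\mathsf{win}$ and $\mathsf{lose}$ in which the objective holds and fails, respectively. In $s_0$, which is never revisited, the (first) agent either *enters* or *gambles*. Gambling leads to $\mathsf{win}$ with some probability $z$, and otherwise to $\mathsf{lose}$.

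An *instance* specifies what happens upon entering. It is *winning* if entering finite-memory policies achieve $\mathcal J_L$ arbitrarily close to $1$. It is *losing* if every entering policy has $\mathcal J_L=0$. Varying $z$ forces the machine to separate the two kinds.

**Lemma 4.** *There are $\alpha\in\mathbb R$ and $\Gamma>0$ with the following properties.*

1. *In a losing instance, every entering policy has $\mathcal J_{\mathcal R}\le\alpha$.*
2. *In a winning instance, for every $\varepsilon>0$, some entering policy has $\mathcal J_{\mathcal R}\ge\alpha+\Gamma$ and $\mathcal J_L\ge1-\varepsilon$.*

*For a fully informed agent this holds with $\varepsilon=0$, even if $\mathcal R$ is only optimality-preserving.*

Call a step *idle* if it has the form $(s,0,s)$, where $0$ means $(0,0)$ for a team. Let $g(s,u)$ be the average reward of $(s,0,s)^\omega$ from machine state $u$. A finite machine cannot tell long idle stretches from permanent idleness.

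**Lemma 5.** *There is $d>0$, depending only on $\mathcal R$ and $\Gamma$, such that for every instance and policy,*
$$\limsup_T\frac1T\,\mathbb E\big[\#\{t<T:\text{step }t\text{ is not idle}\}\big]\le d
\quad\Longrightarrow\quad
\limsup_T\Big|\frac1T\sum_{t<T}\mathbb E[r_t-g(s_t,u_t)]\Big|\le\frac\Gamma4 .$$

**Proposition 6.** *There is a fully informed interface on which no action-blind machine preserves optimality for $\mathsf{Inf}$. For each of $\mathsf{Inf}$ and $\mathsf{Fin}$, there is such an interface, with a sensor merging just two states, on which no machine using that sensor preserves optimality.*

*Proof.* Add states $c$, $c'$ and $c_p$. Transitions leaving $c_p$ are marked, and those leaving $c$ or $c'$ are not. Entering leads to $c$. Fix $\eta>0$ with $2\eta\le d$ and $2\rho\eta<\Gamma/4$.

For $x\in\{0,1\}$, define an instance $\mathcal M_x$. In $c$ and $c_p$, action $x$ leads to $c_p$ with probability $\eta$, and otherwise to $c$. The other action leads to $\mathsf{lose}$. Playing $0$ forever in $\mathcal M_0$ satisfies the hypothesis of Lemma 5.

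*Action-blind machines.* The only way to satisfy $\mathsf{Inf}$ almost surely in $\mathcal M_0$ is to play $0$ forever. By Lemmas 4 and 5, some $t\ge1$ then has $\mathbb E[g(s_t,u_t)]>\alpha+\Gamma/2$. By action-blindness, $(s_t,u_t)$ has the same law when $1$ is played forever in $\mathcal M_1$.

Modify $\mathcal M_1$ so that action $0$ loops in $c$, and action $1$ in $c_p$ is diverted to $\mathsf{lose}$ with probability $\varepsilon>0$. This instance is losing. However, entering, playing $1$ until time $t$ and then playing $0$ earns more than
$$\alpha+\Gamma/2-2\rho\eta-2\rho t\varepsilon .$$
This exceeds $\alpha$ for small $\varepsilon$, contradicting Lemma 4.

*Sensors.* Let the sensor merge $c$ and $c'$. Obtain $\mathcal M(\varepsilon)$ from $\mathcal M_0$ by diverting action $0$ in $c$ and $c_p$ to $c'$ with probability $\varepsilon$. In $c'$, action $0$ loops and action $1$ leads to $\mathsf{lose}$.

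Let $H(\varepsilon)$ be the average reward for entering and playing $0$ forever. Let $\bar g$ be the Cesàro limit of $\mathbb E[g(s_t,u_t)]$ for this policy in $\mathcal M(0)$. It exists because the process is a finite Markov chain. Lemma 5 gives $|H(0)-\bar g|\le\Gamma/4$.

The machine reads a move from $c$ to $c'$, and everything after it, as idling in $c$. Hence, with expectations taken in $\mathcal M(0)$,
$$\Big|H(\varepsilon)-\sum_{t\ge1}\varepsilon(1-\varepsilon)^{t-1}\,\mathbb E[g(s_t,u_t)]\Big|\le2\rho\eta .$$
The sum tends to $\bar g$ as $\varepsilon\to0$, so $|H(\varepsilon)-H(0)|<\Gamma$ for small $\varepsilon>0$.

For either objective, one of $\mathcal M(0)$ and $\mathcal M(\varepsilon)$ is losing. The other is won almost surely by playing $0$ forever, and in no other way. This contradicts Lemma 4. ∎

The next example borrows the information structure of Rubinstein's electronic mail game [16]. Two agents must slow each other down, and they cannot agree on a faster schedule.

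**Proposition 7.** *There is a team interface with no robust machine for $\mathsf{Inf}$.*

*Proof.* Entering leads to $\mathsf{tick}_1$ at time $1$. From $\mathsf{tick}_i$, the process moves to $\mathsf{tick}_{3-i}$ with probability $1-\theta$, and otherwise to a state $(i,0)$. Agent $i$ hears a tick in $\mathsf{tick}_i$. All other observations are blank.

Let $j\ge1$ be the time of the last tick. An agent's observations are determined by its *position*, the time of its own last tick (or $0$ if there is none). The *upper* agent has position $j$, and the *lower* agent has position $j-1$.

In a state $(i,e)$ with $e\in\{0,1,2\}$, agent $i$ is upper.

- If it plays $0$, the lower agent's action is added to $e$, capped at $2$.
- If it plays $1$ and $e=2$, a marked transition leads to $(i,0)$.
- If it plays $1$ and $e<2$, the process moves to $\mathsf{lose}$.

No other transition of this instance is marked.

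The instance is winning. Fix $K$, and let an agent in position $h\le K$ play $1$ exactly at those multiples of $3^h$ that exceed $3^{K+1}$. This needs finite memory and succeeds whenever $j\le K$.

Choose successively $K_0$, $\theta\in(0,1)$ and $K_1$ so that each of $3\cdot2^{-K_0}$, $\mathbb P[j<K_0]$ and $\mathbb P[j>K_1]$ is at most $d/4$. Take a policy from Lemma 4(2) with
$$\varepsilon=\frac d4\min_{1\le h\le K_1}\mathbb P[j=h].$$
Draw the agents' coins in advance, so that each position $h$ determines an action sequence $f_h$. By a union bound, with probability at least $1-d/4$ the coins yield an accepted run for *every* $j\le K_1$.

For such coins and $1\le h\le K_1$, the upper density of ones in $f_h$ is at most half that in $f_{h-1}$. It is therefore at most $2^{-h}$. If moreover $K_0\le j\le K_1$, the non-idle steps have upper density at most $3\cdot2^{-j}\le d/4$. By the reverse Fatou lemma, the hypothesis of Lemma 5 holds.

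Consequently, $\mathbb E[g(s_t,u_t)]>\alpha+\Gamma/2$ for infinitely many $t$. Choose one with $2\rho\,\mathbb P[j\ge t]<\Gamma/4$. Now divert each marked transition of the instance to $\mathsf{lose}$ with probability $\varepsilon'>0$, making it losing. If both agents follow the policy until time $t$ and then play $0$, they earn more than $\alpha+\Gamma/4-2\rho t\varepsilon'$. For small $\varepsilon'$ this contradicts Lemma 4. ∎

### 3.2 Exhausting the machine

For $\mathsf{Fin}$, a machine must eventually punish marked transitions irreversibly. We build an environment in which every good policy first uses up all the machine's irreversible moves. It relies on Rabin's binary-expansion automaton [15].

**Proposition 8.** *There is a blind interface with no robust machine for $\mathsf{Fin}$.*

*Proof.* The actions are $0$ and $1$. From $s_0$, either action leads with probability $1/2$ to an absorbing state $c$, where exactly action $1$ is marked. Otherwise it leads to a gadget with two initially empty one-bit registers.

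At each later step, each empty register independently stores the current action with probability $1/2$. Once the registers hold bits $b_1,b_2$, the gadget moves to $\mathsf{win}$ with probability $\frac12\big(1-(b_1-\theta)(b_2-\theta)\big)$, and otherwise to $\mathsf{lose}$. Here $\theta\in(0,1)$ has a binary expansion in which every finite word occurs infinitely often.

A deterministic policy is a word $w=a_0a_1\cdots$. The two bits are independent, with mean $x(w)=\sum_{t\ge1}a_t2^{-t}$. Thus
$$\mathcal J_L(w)=\tfrac12\,\mathbf 1[w\text{ has finitely many ones}]+\tfrac14\big(1-(x(w)-\theta)^2\big),$$
and $\mathrm{val}=3/4$. Let $\delta$ be given by robustness for $\varepsilon=1/4$.

Each finite action word $v$ induces a map $[v]$ on $\{c,\mathsf{win},\mathsf{lose}\}\times U$. Let $N$ be the number of these maps. Choose $\xi$ such that $[\xi]$ lies in a bottom strongly connected component (BSCC) of the graph with edges $[v]\to[va]$. For every $v$ there is then a word $\zeta_v$, of length below $N$ and depending only on $[\xi v]$, with
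$$[\xi\,v\,1\,\zeta_v]=[\xi\,v].$$

Let $q_T$ be the probability of being in the gadget at time $T$. It is independent of the policy and tends to $0$. Choose $K$, and a position $T$ at which $\xi$ occurs in the expansion of $\theta$, such that $2\rho(q_T+N/K)<\delta/2$.

By Fact B, there are ultimately periodic words whose rewards tend to $\sup\mathcal J_{\mathcal R}$. By robustness, their values $x(w)$ tend to $\theta$. Since $\theta$ is irrational, their letters $a_1,a_2,\dots$ converge to its digits. Hence one of these words is $\delta/2$-optimal and has the form $w=w_0\,\xi\,w_1$ with $|w_0|=T$.

Form $\tilde w$ by inserting $1\zeta_v$ after every prefix $v$ of $w_1$ whose length is a multiple of $K$. On a run that is outside the gadget at time $T$, each insertion restores both the environment state and the machine state. Such a run receives its old rewards, with at most $N$ new ones inserted per $K$ old ones. Therefore
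$$\mathcal J_{\mathcal R}(\tilde w)\ge\mathcal J_{\mathcal R}(w)-2\rho(q_T+N/K),$$
and $\tilde w$ is δ-optimal. But $\tilde w$ has infinitely many ones, so $\mathcal J_L(\tilde w)\le1/4<\mathrm{val}-1/4$. ∎

Proposition 8 also applies to teams, by adding an agent with a single action. Together with Lemma 3, these propositions prove all the "only if" directions of Theorem 2.

## 4 Warm-Up: Obligation and Persistence Objectives

Write $V=S\times Q$ for the product state space and $v_t$ for the product state at time $t$. Subsets of $Q$, and the function $\mathrm{obs}$, are lifted to $V$.

**Proposition 9.** *For an obligation objective, a machine reading only labels achieves $\mathcal J_{\mathcal R}(\pi)=\mathcal J_L(\pi)$ for every policy.*

*Proof.* By Fact A, all loops in a strongly connected component of the DRA have the same acceptance status. Pay $1$ in components whose loops are accepting, and $0$ elsewhere. On every run, the reward is eventually the indicator of acceptance. Apply dominated convergence. ∎

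**Proposition 10.** *For a persistence objective and a fully informed agent, there is a robust action-blind machine.*

*Proof.* Use a deterministic automaton that accepts iff a set $B$ is visited finitely often. The machine stores its state and two initially empty sets $\mathit{Seen},\mathit{Old}\subseteq V$. Each visited product state is added to $\mathit{Seen}$. If it lies in $B$, the machine then sets $\mathit{Old}:=\mathit{Seen}$. The reward is $1$ if $v_t\notin\mathit{Old}$, and $0$ otherwise.

On a rejected run, eventually $\mathit{Old}=\mathit{Seen}$ forever. Hence $\mathcal J_{\mathcal R}\le\mathcal J_L$ for every policy.

Let $W$ be the set of product states from which $B$ can surely be avoided forever. Almost surely, the states and actions occurring infinitely often form an end component [7], so almost every accepted run visits $W$. Given $\pi$, follow it until $W$ is reached and then remain in $W$. No state of $W$ ever becomes old, so this earns at least $\mathcal J_L(\pi)$. Thus $\sup\mathcal J_{\mathcal R}=\mathrm{val}$, and robustness holds with $\delta=\varepsilon$. ∎

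This proves parts (a), (c) and (d) of Theorem 2.

## 5 Main Result

We now consider one partially informed agent. Put $n=|V|$.

**Theorem 11.** *From an interface and a DRA with $m$ pairs, one can compute a reward machine with $2^{O(n^2|A|+nm)}$ states and rewards in $\{-1,0,1\}$ such that, for every $P$:*

1. *$\sup_\pi\mathcal J_{\mathcal R}(\pi)=\mathrm{val}$.*
2. *Every finite-memory maximiser $\pi$ of $\mathcal J_{\mathcal R}$ satisfies $\mathcal J_L(\pi)=\mathrm{val}$.*
3. *If $L$ is a recurrence objective, then $\mathcal J_{\mathcal R}(\pi)\le\mathcal J_L(\pi)$ for every policy.*

Parts 1 and 3 give robustness with $\delta=\varepsilon$, completing Theorem 2.

**Example.** A blind agent with three actions is placed uniformly in one of three absorbing states $c_0,c_1,c_2$. In $c_x$, only action $x$ is marked. To satisfy $\mathsf{Inf}$ almost surely, the agent must keep playing all three actions. With the usual two-state automaton, the machine of [12] eventually permits at most two. It pays $0$ to every optimal policy and $1/3$ to a constant one.

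Our machine therefore prescribes *controllers*. It chooses them from the agent's observable history alone, so that all hidden states are judged against the same controller. Hidden information is used only to decide whether to pay.

### 5.1 Controllers and the guide

A *support* is a set $E\subseteq V\times A\times V$ in which every state-action pair has a successor. Let $E^*$ be the true, unknown support of the product.

A *claim* is a set $\beta\subseteq V\times[m]$. A policy *wins* $\beta$ if, for each $(v,i)\in\beta$, when started in $v$ it almost surely avoids $B_i$ forever and visits $G_i$ infinitely often. Define
$$\mathrm{post}_E(\beta,a,o)=\{(v',i):(v,i)\in\beta,\ (v,a,v')\in E,\ \mathrm{obs}(v')=o\}.$$
If a policy wins $\beta$ and may play $a$ first, its continuation after $(a,o)$ wins $\mathrm{post}_{E^*}(\beta,a,o)$.

A *controller* in state $k$ plays $\mathrm{act}(k)$ and, on observing $o$, moves to $k\cdot o$.

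**Lemma 12.** *For each support $E$, one can compute a controller $\mathcal K_E$ with $2^{O(nm)}$ states and a start state $k(E,\beta)$ for each claim $\beta$. If some policy wins $\beta$, then $\mathcal K_{E^*}$ wins $\beta$ from $k(E^*,\beta)$.*

This is a form of the known results on almost-sure Büchi objectives [3, 5]. Appendix B includes a proof.

Order the claims linearly, starting with $\beta^{\min}$, and order the supports cyclically. Write $\beta^+$ and $E^+$ for successors. For a relation $Y\subseteq V\times V$, put $\beta Y=\{(v',i):(v,i)\in\beta,\ (v,v')\in Y\}$.

The *guide* is a deterministic automaton with states $(E,\beta,Y,k)$, where $k\in\mathcal K_E$. It starts in $(E,\beta^{\min},\mathrm{Id},k(E,\beta^{\min}))$ for a fixed $E$. The agent *obeys* if it plays $\mathrm{act}(k)$, and *deviates* otherwise. On reading $(a,o)$, the guide computes
$$Y'=\{(v,v''):(v,v')\in Y,\ (v',a,v'')\in E,\ \mathrm{obs}(v'')=o\}$$
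and moves to
$$\begin{cases}
(E,\beta,Y',k\cdot o)&\text{if the agent obeys},\\
(E,\beta^+,Y',k(E,\beta^+Y'))&\text{if it deviates and }\beta\text{ is not the last claim},\\
(E^+,\beta^{\min},\mathrm{Id},k(E^+,\beta^{\min}))&\text{otherwise}.
\end{cases}$$

This is identification by enumeration [8] with a moving target. The relation $Y$ carries each candidate claim forward to the present, so the enumeration cannot keep missing the right one.

### 5.2 Reward machine and correctness

Split a run into *phases*, each ending with a deviation, except possibly an infinite last phase. The machine stores:

- the DRA state and the guide state;
- the set $F$ of product transitions seen so far;
- the set $D$ of product state-action pairs played so far in the current phase.

This gives the size stated in Theorem 11.

Let $\mathcal K$ be the disjoint union of the controllers. The graph $\mathcal G(F)$ on $V\times\mathcal K$ has an edge $(v,k)\to(v',k\cdot\mathrm{obs}(v'))$ whenever $(v,\mathrm{act}(k),v')\in F$.

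Let $k_t$ be the guide's controller state at time $t$, and let $Z_t$ be the set of nodes reachable from $(v_t,k_t)$ in $\mathcal G(F_t)$. Time $t$ is *certified* if $Z_t$ is strongly connected, its DRA states form an accepting set, and $(v,\mathrm{act}(k))\in D_t$ for all $(v,k)\in Z_t$. The reward is
$$r_t=\begin{cases}-1&\text{if the agent deviates},\\ 1&\text{if it obeys and }t\text{ is certified},\\0&\text{otherwise}.\end{cases}$$

Time $t$ is *good* if $(v_t,k_t)$ lies in an accepting BSCC of the true graph $\mathcal G(E^*)$. It is *falsely certified* if it is certified but not good. Correctness rests on three lemmas, proved in Appendix B.

**Lemma 13.** *Under every policy, on almost every run with finitely many deviations, $r_t$ is eventually equal to the indicator of acceptance.*

**Lemma 14.** *For each $P$ there is $C<\infty$ such that, under every policy, the expected total number of falsely certified times is at most $C$.*

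**Lemma 15.** *For every finite-memory $\pi$ and $\varepsilon>0$, some finite-memory $\pi'$ deviates only finitely often and satisfies $\mathcal J_L(\pi')\ge\mathcal J_L(\pi)-\varepsilon$.*

*Proof of Theorem 11.* Let $\pi^{[t]}$ follow $\pi$ for $t$ steps and then obey forever. Since the guide reads only actions and observations, this is an admissible finite-memory policy. It succeeds almost surely on runs where $t$ is good. Hence
$$\mathbb E_\pi[r_t]\le\mathcal J_L(\pi^{[t]})+\mathbb P_\pi[t\text{ is falsely certified}]-\mathbb P_\pi[\text{deviation at }t].\tag{1}$$
Let $N_T$ count the deviations before time $T$. Summing (1) and using Lemma 14 gives
$$\frac1T\sum_{t<T}\mathbb E_\pi[r_t]\le\mathrm{val}+\frac CT-\frac{\mathbb E_\pi[N_T]}T.\tag{2}$$

1. Inequality (2) gives $\sup\mathcal J_{\mathcal R}\le\mathrm{val}$. By Lemma 13 and dominated convergence, $\mathcal J_{\mathcal R}=\mathcal J_L$ for policies that almost surely deviate finitely often. Lemma 15 gives the reverse inequality.

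2. For a maximiser, (2) forces $\mathbb E_\pi[N_T]/T\to0$. If $\pi$ has finite memory, then $\pi$, the product and the guide form a finite Markov chain. No reachable BSCC can permit a deviation, since deviations would then have positive expected frequency. Thus $\pi$ almost surely deviates finitely often, and $\mathcal J_L(\pi)=\mathcal J_{\mathcal R}(\pi)=\mathrm{val}$.

3. We show that almost every run with $r_t=1$ infinitely often is accepted. If it has finitely many deviations, apply Lemma 13. Otherwise, a single set $Z$ certifies times in infinitely many phases. By the condition on $D$, all its DRA states are visited in each of those phases. They form an accepting loop contained in the loop of states visited infinitely often, so the run is accepted by Fact A. The reverse Fatou lemma now gives $\mathcal J_{\mathcal R}(\pi)\le\mathcal J_L(\pi)$. ∎

## 6 Convergence for ω-Regular and LTL Objectives

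Outside the recurrence class, Theorem 2 shows that a near-optimal reward does not in general guarantee a good policy. The guide nevertheless repairs any such policy. We state this for discounted approximations, which [12] uses to solve average-reward problems.

Put $\mathcal J^\gamma_{\mathcal R}(\pi)=(1-\gamma)\sum_t\gamma^t\,\mathbb E_\pi[r_t]$. Let $\pi^\gamma$ follow $\pi$, but hand control permanently to the guide with probability $1-\gamma$ before each step. This transformation does not depend on $P$.

**Theorem 16.** *Let $L$ be any ω-regular objective and $\mathcal R$ the machine of Theorem 11. Suppose $\gamma_j\nearrow1$, $\varepsilon_j\to0$, and $\pi_j$ is $\varepsilon_j$-optimal for $\mathcal J_{\mathcal R}^{\gamma_j}$. Then $\mathcal J_L(\pi_j^{\gamma_j})\to\mathrm{val}$.*

*Proof.* The policy $\pi^\gamma$ is a mixture of the $\pi^{[t]}$ with weights $(1-\gamma)\gamma^t$. By (1) and Lemma 14,
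$$\mathcal J^\gamma_{\mathcal R}(\pi)-(1-\gamma)C\le\mathcal J_L(\pi^\gamma)\le\mathrm{val}.$$
For each fixed $\pi$, the standard inequality between Abel and Cesàro means gives $\liminf_{\gamma\to1}\mathcal J^\gamma_{\mathcal R}(\pi)\ge\mathcal J_{\mathcal R}(\pi)$. Theorem 11(1) therefore yields $\liminf_j\mathcal J_{\mathcal R}^{\gamma_j}(\pi_j)\ge\mathrm{val}$. ∎

## 7 Related Work and Conclusion

The closest work is [12], from which we take the idea of recording discovered transitions in the reward machine. Alur et al. [1] rule out a single label-reading machine for $\Box\Diamond p$ across all MDPs, and leave open machines tailored to the interface. Proposition 6 rules these out too. The comparison with a lottery in Lemma 4 follows their argument.

Other translations for fully observable MDPs use a parameter whose correct range depends on the environment [9, 10]. Yang, Littman and Carbin [18] use the Manna–Pnueli hierarchy to characterise PAC learnability, which is a different question.

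For known POMDPs, Chatterjee, Chmelík and Tracol [4] prove exponential memory bounds for qualitative winning by finite-memory policies. Our claims resemble their annotation of memory states by recurrent classes, and the super-supports of [6]. Asadi, Chatterjee and Lurie [2] reduce in the opposite direction, from average rewards to reachability, for known revealing POMDPs and with added commit actions. Our machine adds no actions and knows neither the probabilities nor their support. We are not aware of an earlier exact translation of this kind for POMDPs.

**Conclusion.** Translating all ω-regular objectives requires a machine that identifies states and remembers actions. A single agent can do without seeing the state: the finite-memory value is always preserved, and near-optimal policies are preserved exactly for recurrence objectives. With two agents, robust translation is confined to obligation objectives.

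**Limitations.** All interfaces are finite. The machine of Theorem 11 has exponential size and needs the hidden state, as is available in simulation. Part 2 of that theorem does not assert that a maximiser exists. The constant $C$ depends on $P$, so Theorem 16 gives no uniform rate.

## A Supplementary Materials for Section 3

*Proof of Lemma 3.* Fact A gives loops $X\subseteq X'$ of opposite status. We can take $X'$ accepting if $L$ is not a persistence objective, and rejecting if $L$ is not a recurrence objective.

Choose $q\in X$ and a word $x$ leading to $q$. Choose non-empty words $y,y'$ leading from $q$ to $q$ and visiting exactly $X$ and $X'$, respectively. By taking powers, assume $|y|=|y'|$.

Consider a finite transducer that reads one label and writes one letter per step, with its output determined by its state. It first writes $xy$. Each subsequent block is $y'$ if a marked label was read during the preceding block, and $y$ otherwise. On its output, the DRA visits exactly $X'$ infinitely often if the input has infinitely many marks, and exactly $X$ otherwise. So the output is in $L$ iff the input satisfies $\mathsf{Inf}$ in the first case, or $\mathsf{Fin}$ in the second.

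Take the product of an interface with this transducer, labelled by the output. Observations ignore the transducer state. A fully informed agent may be shown it, since it can compute it anyway. A sensor is lifted so as to reveal it.

Every transition function lifts to the product, and policies and runs correspond. Composing a machine for $L$ on the product with the transducer gives a machine on the original interface with the same rewards. Satisfaction probabilities, finite memory, action-blindness and use of the sensor are all preserved. ∎

*Proof of Lemma 4.* Let $H_z$ be the supremum of $\mathcal J_{\mathcal R}$ over policies that gamble. It does not depend on the instance. The payoffs of entering policies do not depend on $z$. Forcing the first choice changes $\mathcal J_{\mathcal R}$ by at most $2\rho$ times the probability of the other choice.

First let entering lead to $\mathsf{win}$ or $\mathsf{lose}$ with equal probability, and let $H$ be the supremum of $\mathcal J_{\mathcal R}$ over entering policies. For $z=1/3$, robustness forces every maximising sequence to enter with probability tending to $1$. Thus $\sup\mathcal J_{\mathcal R}=H>H_{1/3}$. Symmetrically, $z=2/3$ gives $H<H_{2/3}$. Put $\alpha=H_{1/3}$ and $\Gamma=H_{2/3}-H_{1/3}$.

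In a losing instance, take $z=1/3$. Maximising sequences gamble with probability tending to $1$, so $\sup\mathcal J_{\mathcal R}=\alpha$.

In a winning instance, take $z=2/3$. Maximising sequences have $\mathcal J_L\to1$, so they enter with probability tending to $1$, and $\sup\mathcal J_{\mathcal R}>\alpha+\Gamma$. Force a sufficiently late member of such a sequence to enter.

For a fully informed agent, all these suprema are attained by deterministic policies. The same argument then applies with maximisers in place of maximising sequences. ∎

*Proof of Lemma 5.* The rewards along $(s,0,s)^\omega$ are ultimately periodic. Choose $J$ such that, for every $(s,u)$, the mean of the first $J$ of them is within $\Gamma/8$ of $g(s,u)$.

The mean of $r_t,\dots,r_{t+J-1}$ is then within $\Gamma/8$ of $g(s_t,u_t)$ if all these steps are idle, and within $2\rho$ in any case. Each non-idle step belongs to at most $J$ such windows. Averaging over $t$ bounds the limit superior by $\Gamma/8+2\rho Jd$. Take $d=\Gamma/(16\rho J)$. ∎

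## B Supplementary Materials for Section 5

*Proof of Lemma 12.* For a family $\mathcal W$ of claims, call $a$ *allowed at* $\beta$ if $\mathrm{post}_E(\beta,a,o)\in\mathcal W$ for all $o$. Call $\mathcal W$ *closed* if, for every $\beta\in\mathcal W$ and $(v,i)\in\beta$:

- $v\notin B_i$; and
- there is a non-empty $E$-path from $v$ to $G_i$ on which every action is allowed at the current claim, where the claim starts as $\beta$ and is updated by $\mathrm{post}_E$ along the path.

Unions of closed families are closed. The largest closed family $\mathcal W_E$ is computed by repeatedly deleting violating claims.

For $E=E^*$, the winnable claims form a closed family. To see this, take a positive-probability path to $G_i$ under a winning policy, and recall that continuations of that policy win the updated claims. Hence every winnable claim lies in $\mathcal W_{E^*}$.

The controller works in rounds, as in the breakpoint construction [14]. It stores a non-empty claim $\beta\in\mathcal W_E$, a subset of $\beta$ of *waiting tokens*, and an *active token* $(v,i)\in\beta$. A round begins with one token of $\beta$ active and all the others waiting. This defines $k(E,\beta)$. A dummy state serves for empty claims and claims outside $\mathcal W_E$. There are at most $nm\,4^{nm}+1$ states.

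The controller fixes a shortest path as above for $\beta$ and its active token. Let $(v,a,v')$ be the first transition. It plays $a$ and, on observing $o$, updates as follows.

1. The claim becomes $\mathrm{post}_E(\beta,a,o)$.
2. Each waiting token moves to a fixed $a$-successor with observation $o$, or is dropped if there is none.
3. If $o=\mathrm{obs}(v')$ and $v'\notin G_i$, the active token becomes $(v',i)$. Otherwise it is dropped and a waiting token is made active. If none is left, a new round begins.

Rounds have bounded length: no tokens are added during a round, and the active token's shortest path gets shorter at every step.

Now let $E=E^*$, and start in $v$ with $(v,i)\in\beta\in\mathcal W_E$. The pair $(v_t,i)$ always belongs to the current claim, so $B_i$ is avoided. At the start of each round, this pair carries a token. With positive probability the run follows that token while it waits, and then follows it to $G_i$. So $G_i$ is reachable from every reachable state of the resulting finite Markov chain, and it is almost surely visited infinitely often. ∎

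*Proof of Lemma 13.* Fix $t$. On runs with no deviation from time $t$ onwards, the law of $\pi$ is bounded above by that of $\pi^{[t]}$, as one sees by comparing cylinder probabilities. It therefore suffices to treat $\pi^{[t]}$.

From time $t$, the product state and controller state form a Markov chain with graph $\mathcal G(E^*)$. Almost surely, it enters a BSCC $Z$ and traverses every edge of $Z$ infinitely often. Eventually $F$ contains all transitions of $Z$, and $D$ contains all its state-action pairs. From then on, times are certified iff $Z$ is accepting, which holds iff the run is accepted. ∎

*Proof of Lemma 14.* Let $p_{\min}$ be the least positive transition probability, and let $\ell=|V\times\mathcal K|$. A step is a *discovery* if it enlarges $F$. A state-action pair is *incomplete* while $F$ lacks one of its true transitions.

There are at most $|E^*|$ discoveries. Each play of an incomplete pair is a discovery with conditional probability at least $p_{\min}$. Thus the expected number of such plays is at most $|E^*|/p_{\min}$.

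Suppose $t$ is falsely certified. Some node of $Z_t$ has an incomplete pair, since otherwise $Z_t$ would be an accepting BSCC of $\mathcal G(E^*)$. This pair lies in $D_t$, so it was played, while incomplete, earlier in the same phase. Hence the expected number of phases containing a falsely certified time is at most $|E^*|/p_{\min}$.

Call a step *critical* if it is a discovery, or a deviation ending such a phase. The expected number of critical steps is at most $2|E^*|/p_{\min}$.

At a falsely certified time $t$, there is a path of at most $\ell$ edges in $\mathcal G(E^*)$ that starts at $(v_t,k_t)$ and ends with an undiscovered transition. At each step along it, the agent either deviates or follows the next edge with probability at least $p_{\min}$. So, conditionally on the history, one of the steps $t,\dots,t+\ell-1$ is critical with probability at least $p_{\min}^\ell$.

Each critical step lies in at most $\ell$ such windows. Therefore
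$$p_{\min}^\ell\;\mathbb E[\#\text{ falsely certified times}]\le2\ell\,|E^*|/p_{\min}.\qquad∎$$

*Proof of Lemma 15.* The policy $\pi$ induces a finite Markov chain on pairs $(v,\mu)$ of product and memory states. Put
$$\beta(\mu)=\{(v,i):(v,\mu)\text{ lies in a BSCC that meets }G_i\text{ and avoids }B_i\}.$$
Started in memory state $\mu$, the policy $\pi$ wins $\beta(\mu)$. Almost every accepted run enters an accepting BSCC. We can therefore choose $T$ such that, with probability at least $\mathcal J_L(\pi)-\varepsilon$, some $i$ satisfies $(v_T,i)\in\beta(\mu_T)$.

The policy $\pi'$ simulates the guide throughout and follows $\pi$ for $T$ steps. It then sets $\beta_T=\beta(\mu_T)$, runs $\mathcal K_{E^*}$ from $k(E^*,\beta_T)$, and maintains
$$\beta_{t+1}=\mathrm{post}_{E^*}(\beta_t,a_t,\mathrm{obs}(v_{t+1})).$$
If at some time $t\ge T$ the guide's controller state equals $k(E^*,\beta_t)$, the policy *switches* to obeying forever. This uses finite memory. The policy may depend on $E^*$, since only its existence is asserted.

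Suppose $(v_T,i)\in\beta_T$. Up to and including the time of a switch, every $\beta_t$ is winnable and contains $(v_t,i)$. By Lemma 12, the rejected runs without a switch form a null set. So do the rejected runs that switch at any given time. Hence $\mathcal J_L(\pi')\ge\mathcal J_L(\pi)-\varepsilon$.

Finally, suppose a run has infinitely many deviations, so that no switch occurs. At some time $t_0\ge T$, the guide has just restarted its enumeration with support $E^*$ and $Y=\mathrm{Id}$. At some time $t\ge t_0$ in the same pass, it has just selected the claim $\beta_{t_0}$. By the definition of $Y$, we then have $\beta_{t_0}Y=\beta_t$. The guide's controller state is thus $k(E^*,\beta_t)$, which triggers a switch, a contradiction. ∎
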